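\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\QIC}{QIC}
\DeclareMathOperator{\AND}{AND}
\DeclareMathOperator{\DISJ}{DISJ}
\DeclareMathOperator{\re}{Re}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}

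\title{Bits versus Qubits: A Potential Approach to the\\
Hybrid Communication Complexity of Set Disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set Disjointness on $n$ elements costs $\Theta(n)$ classical bits or $\Theta(\sqrt n)$ qubits. These bounds do not say how much of the quantum communication can be replaced by classical communication, and finding such a tradeoff was posed as an open problem by Wu, Yang and Yao.

We prove that every bounded-error protocol with at most $n/\log^4 n$ classical bits needs $\tOm(n^{1/4})$ qubits, counting transmitted qubits and prior entanglement together. The protocol may interleave bits, qubits and measurements in any order, for any number of rounds. In the same model, $c$ bits and $q$ qubits must satisfy $(c+q+1)(q+1)=\tOm(n)$. When all classical communication precedes all quantum operations, we obtain the optimal tradeoff $c+q^2=\Omega(n)$ from a recent theorem of Yao and Zhou. Whether that optimal tradeoff holds for arbitrary interleaving remains open.

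The general bounds use the mutual information between the players as a potential, after one input has been partly dephased. The gradient of this potential supplies local operators that change a single input bit, and we show that it varies little over an entire protocol.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

In Set Disjointness, denoted $\DISJ_n$, Alice and Bob hold $x,y\in\{0,1\}^n$ and must decide whether $x_j=y_j=1$ for some $j$. Its randomized communication complexity is $\Theta(n)$~\cite{KS92,BJKS04}, and its quantum communication complexity is $\Theta(\sqrt n)$~\cite{Raz03,AA05}. A line of work based on quantum information has asked which resources this speedup requires. For interaction the answer is now known. Building on~\cite{JRS03,Tou15,BGKMT15}, Yao and Zhou~\cite{YZ26} proved with their \emph{information potential} that $r$ messages require $\Omega(n/r)$ qubits, and deduced a tradeoff between the numbers of qubits sent in the two directions.

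All of these bounds charge the same price for a bit and for a qubit. They therefore leave aside the resource that separates the two models: how much of a fast protocol has to be quantum? In query complexity, search with $c$ classical and $q$ quantum queries requires $c+q^2=\Omega(n)$~\cite{Ros24}. Communication is harder to analyze, because a classical bit may depend on the whole input and on a measurement of an entangled state. Known lower bounds on the amount of entanglement concern relations, specially designed functions, or restricted interaction~\cite{Gav08,AG23,AKLN26}. Removing $q$ ebits by a generic simulation costs a factor exponential in $q$. We know of no earlier result excluding a protocol for $\DISJ_n$ with, say, $n^{2/3}$ bits and polylogarithmically many qubits.

The closest work is that of Wu, Yang and Yao~\cite{WYY25}. They consider a deterministic classical phase of $c$ bits followed by a quantum phase of $q$ qubits. For an $n$-bit function $f$ composed with inner product on $\Theta(\log n)$ bits, they prove $c+q^2=\Omega(\max\{\deg f,\operatorname{bs}f\}\log n)$, where $\operatorname{bs}$ is block sensitivity. Their argument needs the large gadget. They list the tradeoff for Set Disjointness as an open problem, and they also ask about randomized classical phases and other orders of communication.

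In this work we determine the tradeoff for Set Disjointness in their two-phase model. We also show that polynomially many qubits remain necessary when there is no restriction on the order of communication.

\subsection{Main result}

A \emph{$(c,q)$-protocol} sends at most $c$ classical bits, and the number of qubits it sends plus the entanglement entropy of its initial pure state is at most $q$. Shared randomness and local quantum operations are free, and messages may depend on measurement outcomes. Throughout, $\tO$ and $\tOm$ hide absolute powers of $\log n$, and $n$ is sufficiently large.

\begin{theorem}\label{thm:main}
If a $(c,q)$-protocol computes $\DISJ_n$ with worst-case error at most $1/3$ and $c\le n/\log^4n$, then $q=\tOm(n^{1/4})$. Hence every $(c,q)$-protocol with this error satisfies
\[
 c+q^4=\tOm(n).
\]
\end{theorem}

Thus $n^{0.24}$ qubits save at most a polylogarithmic factor in classical communication. For smaller $c$ the following bound is stronger.

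\begin{theorem}\label{thm:product}
Every $(c,q)$-protocol computing $\DISJ_n$ with worst-case error at most $1/3$ satisfies $(c+q+1)(q+1)=\tOm(n)$.
\end{theorem}

In particular, a protocol with $\tO(\sqrt n)$ classical bits needs $q=\tOm(\sqrt n)$, which is optimal up to logarithmic factors.

A \emph{two-phase protocol} first runs a classical randomized protocol and then a quantum protocol. The second phase may use unlimited prior entanglement free of charge, but the first phase does not touch it.

\begin{theorem}\label{thm:two-phase}
Every two-phase protocol that computes $\DISJ_n$ with worst-case error at most $1/3$, sending $c$ bits and then $q$ qubits, satisfies $c+q^2=\Omega(n)$.
\end{theorem}

This is tight up to a constant factor by~\cite{AA05}. We conjecture that the same bound holds for all $(c,q)$-protocols. We do not prove this: for nearly linear $c$, a gap remains between $n^{1/4}$ and $\sqrt n$ qubits.

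Our proofs use only inputs with at most one intersection. They therefore extend to composed functions with the constant-size gadget $\mathrm{IP}_2(a,b)=a_1b_1\oplus a_2b_2$.

\begin{corollary}\label{cor:bs}
Let $f$ be a total or partial Boolean function of block sensitivity $n$. Theorems~\ref{thm:main}--\ref{thm:two-phase} hold, each in its own model, with $f\circ\mathrm{IP}_2$ in place of $\DISJ_n$.
\end{corollary}

\subsection{Technical Contribution}

Fix a coordinate $i$ and let $\psi_{uv}$ be the protocol state when $(x_i,y_i)=(u,v)$ and the other coordinates do not intersect. We maintain an operator $M^A$ on Alice's side that roughly maps $\psi_{00}$ to $\psi_{10}$, and a corresponding operator $M^B$ on Bob's side. The overlap $\ip{\psi_{11}}{M^AM^B\psi_{00}}$ starts near $1$, and correctness forces it to end near $0$. This is a form of the quantum cut-and-paste argument of~\cite{JRS03,NT17}. The difficulty is to choose operators for which classical information is cheap. Subtracting public information from total information does not suffice, since one classical bit can unlock a great deal of privately held information.

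We entangle Alice's input weakly with a reference system that nobody acts on, and track the mutual information between Alice and Bob given the transcript. This potential starts at $\tO(q+1)$ and does not increase under any classical message, whatever that message reveals. Its gradient has one component for each coordinate $i$, and these components are orthogonal. The $i$-th component is exactly the difference between a bounded operator of Alice applied to $\psi_{00}$ and a classical multiple of $\psi_{10}$. Classical communication only has to pay for changes in the multiple, and we divide these out.

It remains to bound the motion of the gradient without a loss for each round. We were guided here by the stability lemma of~\cite{YZ26}, which controls the square root of a data-processing gap under perturbations of a purification. We use a different potential and prove stability over all dyadic intervals of time simultaneously. The changes of the overlap can then be summed as in the construction of the Young integral~\cite{You36}, so the number of rounds enters only through its logarithm.

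The exponent $4$ arises because the potential has range $\tO(q+1)$ and our bound on its second derivative is also $\tO(q+1)$. Theorem~\ref{thm:two-phase} has a separate, short proof by reduction to the main theorem of~\cite{YZ26}.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Quantum information}

All spaces are finite-dimensional. Logarithms of positive semidefinite operators are taken on the support and extended by zero. For $\rho\succeq0$ on $PQ$, not necessarily normalized, put
\[
 S(P\mid Q)_\rho=-\Tr\rho\ln\rho+\Tr\rho_Q\ln\rho_Q .
\]
This is $\Tr\rho$ times the conditional entropy of the normalized state. We write $S(P)$ when $Q$ is trivial. Entropies of a vector $\Psi$ are those of $\ket\Psi\!\bra\Psi$. The gradient $\nabla f(\Psi)$ of a real function is defined so that its derivative in direction $\zeta$ is $2\re\ip{\nabla f(\Psi)}{\zeta}$.

\begin{lemma}\label{lem:entropy}
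Let $\rho,\sigma\succeq0$ have traces $a,b$.
\begin{enumerate}
\item $0\le S(P\mid Q)_{\rho+\sigma}-S(P\mid Q)_\rho-S(P\mid Q)_\sigma\le b+b\ln(1+a/b)$.
\item $\abs{S(P\mid Q)_\sigma}\le b\ln\rank\sigma_P$.
\item For a vector $\Psi$ on $PQO$, $S(P\mid Q)_\Psi=-S(P\mid O)_\Psi$.
\item The map $\Psi\mapsto S(P\mid Q)_\Psi$ is continuously differentiable, with gradient $(\ln\rho_Q-\ln\rho_{PQ})\Psi$, where $\rho=\ket\Psi\!\bra\Psi$.
\end{enumerate}
\end{lemma}

Items 1--3 are standard. Item 1 is the concavity and almost convexity used in the continuity bounds of~\cite{AF04,Win16}. Item 4 holds because each entropy is the sum of the even, continuously differentiable function $-s^2\ln s^2$ over the singular values of a matrix that is linear in $\Psi$.

\subsection{Hybrid communication protocols}
\label{subsec:protocols}

We first put a $(c,q)$-protocol in a normal form. If its initial state has entropy $E$ bits, delete the Schmidt weights below $2^{-100E}$ and renormalize. By Markov's inequality these weights total at most $0.01$, so the error grows by at most $0.1$. Next teleport all qubits, repeat the protocol a constant number of times, and announce the output. Keep all local environments, split messages into single bits, and insert dummy bits.

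The result has worst-case error at most $2^{-8}$. For each value of the public coins it has the following form.

\begin{definition}\label{def:normal}
A protocol in \emph{normal form} starts from a shared pure state of Schmidt rank $2^{O(q)}$. It has $T=O(c+q+1)$ steps, where $T$ is a power of two. The players speak alternately. The speaker applies an instrument with two Kraus operators, which depend on the transcript and are controlled by the speaker's input register, and announces the outcome. The output is a function of the transcript.
\end{definition}

Let $A$ and $B$ be all of Alice's and Bob's registers, including the inputs. After $t$ steps the state lies in
\[
 \cH_t=\bigoplus_{\tau\in\{0,1\}^t}\cH_A\otimes\cH_B ,
\]
and we call the summands \emph{blocks}. Each step is an isometry from $\cH_t$ to $\cH_{t+1}$, and we use it to identify
\[
 \cH_0\subseteq\cH_1\subseteq\dots\subseteq\cH_T .
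\]
A protocol state is then one fixed vector, whose decomposition into blocks changes with time. The same applies after tensoring with a reference register $R$.

An \emph{Alice operator at time $t$} has the form $\bigoplus_\tau M^\tau\otimes I_B$ on $\cH_t$. If Bob speaks in step $t+1$, it extends to an Alice operator at time $t+1$ by ignoring the new bit. The extension and its adjoint agree with the original operators on $\cH_t$. An \emph{Alice multiplier at time $t$} is an Alice operator that multiplies by a real function of $(x,\tau)$. It extends in the same way to all later times, whoever speaks. Bob operators and multipliers are defined symmetrically.

\subsection{Dyadic variation}

A \emph{dyadic interval} is an interval $I=[k2^j,(k+1)2^j]\subseteq[0,T]$ with integers $j,k\ge0$. There are $\ell=1+\log_2T$ levels $j$. We will always have $T\le n$, so $\ell=O(\log n)$. An interval of length at least two has a left half $I^-$ and a right half $I^+$.

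\begin{definition}
For vectors $a_0,\dots,a_T$ and $I=[s,t]$, write $a_I=a_t-a_s$. The \emph{variation} of the sequence is
\[
 \cV(a)=\norm{a_0}^2+\sum_{I\text{ dyadic}}\norm{a_I}^2 .
\]
\end{definition}

The next two estimates are the standard dyadic arguments behind the Rademacher--Menshov inequality and Young integration.

\begin{lemma}\label{lem:dyadic}
We have $\max_t\norm{a_t}^2\le(\ell+1)\cV(a)$. Moreover, for any choices $t'\in\{t,t+1\}$,
\[
 \Bigl|\sum_{t=0}^{T-1}\ip{a_{t'}}{b_{t+1}-b_t}\Bigr|\le2\sqrt{\cV(a)\cV(b)} .
\]
The same bound holds when both sequences are restricted to the multiples of $2^j$.
\end{lemma}

\begin{proof}
The interval $[0,t]$ is a union of at most $\ell$ dyadic intervals, so Cauchy--Schwarz gives the first claim. Splitting $[0,T]$ in half recursively gives
\[
 \sum_t\ip{a_t}{b_{t+1}-b_t}=\ip{a_0}{b_T-b_0}+\sum_{\abs I\ge2}\ip{a_{I^-}}{b_{I^+}} .
\]
By Cauchy--Schwarz this has absolute value at most $\sqrt{\cV(a)\cV(b)}$. Replacing $a_t$ by $a_{t'}$ changes the sum by at most $\sum_{\abs I=1}\norm{a_I}\norm{b_I}$, which obeys the same bound. Restriction to multiples of $2^j$ cannot increase the variation.
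\end{proof}

\section{The Mutual Information Potential}
\label{sec:potential}

\subsection{Definition and basic properties}

\begin{definition}
For $\Psi\in\cH_t\otimes\cH_R$ with blocks $\Psi^\tau$, the \emph{potential at time $t$} is
\[
 F_t(\Psi)=\sum_{\tau\in\{0,1\}^t}\bigl(S(B\mid R)_{\Psi^\tau}+S(B)_{\Psi^\tau}\bigr).
\]
The \emph{rank} of $\Psi$ at time $t$ is the largest rank of the marginal of a block on $B$.
\end{definition}

Each block is pure on $ABR$. Its contribution is therefore its weight times the mutual information $I(A:B)$, and it also equals $S(A\mid R)+S(A)$. If $\Psi$ has rank at most $d$, then $0\le F_t(\Psi)\le2\norm\Psi^2\ln d$. Writing $\rho$ for the unnormalized state of a block, Lemma~\ref{lem:entropy} gives, block by block,
\begin{equation}\label{eq:gradient}
 \nabla F_t(\Psi)=(\ln\rho_R-\ln\rho_A-\ln\rho_B+\ln\Tr\rho)\Psi .
\end{equation}
Rank is subadditive and does not increase with time. The gradient has rank at most that of $\Psi$, since it stays within the support of $\rho_B$.

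It is useful to extend $F_t$ to all of $\cH_{t+1}\otimes\cH_R$. We do so by treating the last transcript bit as a qubit held by the speaker of step $t+1$. By isometric invariance, the extension has the same value and gradient at points of $\cH_t\otimes\cH_R$. This regrouping at most doubles ranks.

\begin{lemma}\label{lem:monotone}
$F_t\ge F_{t+1}$ on $\cH_{t+1}\otimes\cH_R$. Hence $F_s\ge F_t$ on $\cH_s\otimes\cH_R$ for all $s\le t$.
\end{lemma}

\begin{proof}
If Alice speaks, the marginal of a block on $BR$ is the sum of the marginals of its two children. Apply the first inequality of Lemma~\ref{lem:entropy}(1) to $S(B\mid R)$ and $S(B)$. If Bob speaks, use $S(A\mid R)+S(A)$ instead.
\end{proof}

\subsection{Smoothness}

The following estimate does not depend on the dimension of the conditioning register. This matters because our reference will have $\Theta(n)$ qubits. Put $\delta=n^{-10}$.

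\begin{lemma}\label{lem:smooth}
Let $f$ be a signed sum of at most four functions of the form $\Psi\mapsto\sum_\tau S(P\mid Q)_{\Psi^\tau}$. Suppose that $\norm\Psi\le n$ and that, for each of these functions, every block of $\zeta$ has a marginal of rank at most $d$ on $P$. Then, with $K=O(\log(dn))$,
\[
 \bigl|f(\Psi+\zeta)-f(\Psi)-2\re\ip{\nabla f(\Psi)}{\zeta}\bigr|\le K\norm\zeta^2+\delta .
\]
\end{lemma}

\begin{proof}
First let $f$ be a single such function, and put $a=\norm\Psi^2$ and $b=\norm\zeta^2$. The operators $\ket{\Psi\pm\zeta}\!\bra{\Psi\pm\zeta}$ sum to $2\ket\Psi\!\bra\Psi+2\ket\zeta\!\bra\zeta$. Items 1 and 2 of Lemma~\ref{lem:entropy} therefore give
\[
 f(\Psi+\zeta)+f(\Psi-\zeta)-2f(\Psi)\le2b\bigl(\ln d+1+\ln(1+a/b)\bigr).
\]
Here we summed over blocks using the concavity and homogeneity of $b\ln(1+a/b)$. By item 3, $-f$ has the same form as $f$. So the bound holds for the absolute value of the left side.

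Let $\varphi(s)=f(\Psi+s\zeta)$. Apply this bound at the point $\Psi+s\zeta$ with increment $s\zeta$, and divide by $2s$:
\[
 \Bigl|\frac{\varphi(2s)-\varphi(0)}{2s}-\frac{\varphi(s)-\varphi(0)}{s}\Bigr|
 \le sb\Bigl(\ln d+1+\ln\Bigl(3+\frac{2a}{s^2b}\Bigr)\Bigr).
\]
Summing over $s=\frac12,\frac14,\dots$ gives
\[
 \abs{\varphi(1)-\varphi(0)-\varphi'(0)}=O\bigl(b\ln d+b\ln(2+a/b)\bigr).
\]
The same estimate follows for a signed sum of four functions. The term $O(b\ln(2+a/b))$ is $O(b\log n)$ if $b\ge n^{-11}$, and is at most $\delta$ otherwise.
\end{proof}

\begin{corollary}\label{cor:smooth}
In the setting of Lemma~\ref{lem:smooth}:
\begin{enumerate}
\item If $f\ge0$ on $\Psi+\mathbb C\zeta$, then $\abs{\ip{\nabla f(\Psi)}{\zeta}}^2\le K(f(\Psi)+\delta)\norm\zeta^2$.
\item If $\norm{\Psi'}\le n$ and all linear combinations of $\zeta$ and $\Psi'-\Psi$ satisfy the rank condition, then
\[
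 \abs{\ip{\nabla f(\Psi')-\nabla f(\Psi)}{\zeta}}^2\le9K\bigl(K\norm{\Psi'-\Psi}^2+\delta\bigr)\norm\zeta^2 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, the lemma gives $-2\re\ip{\nabla f(\Psi)}{\zeta}\le f(\Psi)+\delta+K\norm\zeta^2$. For item 2, expand $f(\Psi'+\zeta)$ at both $\Psi'$ and $\Psi$, and expand $f(\Psi')$ at $\Psi$. This gives
\[
 2\re\ip{\nabla f(\Psi')-\nabla f(\Psi)}{\zeta}\le3K\norm\zeta^2+3K\norm{\Psi'-\Psi}^2+3\delta .
\]
In both cases, optimize over complex multiples of $\zeta$.
\end{proof}

\subsection{Stability along a protocol}

We now show that the gradient has small variation, even when the state is slowly perturbed while the protocol runs.

\begin{theorem}\label{thm:stability}
Let $\Psi_t\in\cH_t\otimes\cH_R$ have rank at most $d$ and norm $O(1)$ for $0\le t\le T$, and suppose $\cV(\Psi)=\tO(1)$. Then $G_t=\nabla F_t(\Psi_t)$ satisfies
\[
 \cV(G)=\tO(K^2),\qquad K=\Theta(\log(dn)).
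\]
\end{theorem}

\begin{proof}
Take $K$ from Lemma~\ref{lem:smooth} for rank $4d$. For a dyadic interval $I=[s,t]$, define
\[
 \Delta_I=F_s(\Psi_s)-F_t(\Psi_s)\ge0,\qquad
 \beta_I=K(\Delta_I+\delta)+K^2\norm{\Psi_I}^2,
\]
and let $\beta=\sum_I\beta_I$.

First we bound $\beta$. Over the intervals $I=[s,t]$ of one level,
\[
\begin{aligned}
 \sum_I\Delta_I
 &=F_0(\Psi_0)-F_T(\Psi_T)+\sum_I\bigl(F_t(\Psi_t)-F_t(\Psi_s)\bigr)\\
 &\le O(K)+2\re\sum_I\ip{G_t}{\Psi_I}+K\cV(\Psi)+T\delta ,
\end{aligned}
\]
by Lemma~\ref{lem:smooth} at the points $\Psi_t$. Lemma~\ref{lem:dyadic} bounds the second term by $4\sqrt{\cV(G)\cV(\Psi)}$. Summing over levels gives
\begin{equation}\label{eq:beta}
 \beta=\tO\bigl(K^2+K\sqrt{\cV(G)}\bigr).
\end{equation}

Next let $I=[s,t]$, and let $\zeta\in\cH_s\otimes\cH_R$ have rank at most $2d$. Apply Corollary~\ref{cor:smooth}(1) to the nonnegative function $F_s-F_t$ at $\Psi_s$. Apply Corollary~\ref{cor:smooth}(2) to $F_t$ at $\Psi_s$ and $\Psi_t$. Together they give
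\begin{equation}\label{eq:test}
 \abs{\ip{\zeta}{G_I}}=O(\sqrt{\beta_I})\,\norm\zeta .
\end{equation}
When $t=s+1$, the extension of $F_s$ allows any $\zeta\in\cH_t\otimes\cH_R$ of rank at most $2d$. Taking $\zeta=G_I$ shows that $\norm{G_I}^2=O(\beta_I)$ for intervals of length one.

For a longer interval, $G_I$ is not an admissible test vector. We instead expand recursively:
\[
 \norm{G_I}^2=\sum_{J\subseteq I,\ \abs J=1}\norm{G_J}^2
 +2\re\sum_{J\subseteq I,\ \abs J\ge2}\ip{G_{J^-}}{G_{J^+}},
\]
where $J$ ranges over dyadic intervals. The vector $G_{J^-}$ is admissible in~\eqref{eq:test} for the interval $J^+$. Each $J$ lies in at most $\ell$ dyadic intervals, so Cauchy--Schwarz gives
\[
 \cV(G)\le\norm{G_0}^2+O(\ell)\bigl(\beta+\sqrt{\beta\,\cV(G)}\bigr).
\]
Corollary~\ref{cor:smooth}(1) for $F_0\ge0$ gives $\norm{G_0}^2=O(K^2)$. Hence $\cV(G)=\tO(K^2+\beta)$. Substituting~\eqref{eq:beta} and solving for $\sqrt{\cV(G)}$ proves the theorem.
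\end{proof}

\section{Application of the Potential to Set Disjointness}
\label{sec:application}

Fix a protocol in normal form, and from now on let $K=q+\log n$. By setting at most three coordinates to zero, assume $n=4m+1$. Choose a uniformly random partition
\[
 [n]=D_A\sqcup D_B\sqcup\{i\},\qquad\abs{D_A}=\abs{D_B}=2m .
\]
For $u,v\in\{0,1\}$, let $\psi_{uv}\in\cH_0$ be the initial state with the following inputs. Alice has $x_i=u$, a uniform superposition on $D_A$, and zeros on $D_B$. Bob has $y_i=v$, a uniform superposition on $D_B$, and zeros on $D_A$. The inputs intersect exactly when $u=v=1$. Expectations below are over the partition, the public coins, and any auxiliary choices.

\begin{definition}\label{def:flip}
A \emph{flip process} for Alice assigns to each of these random choices Alice operators $M_t$ and $\{0,1\}$-valued Alice multipliers $\lambda_t$ at times $t=0,\dots,T$, such that
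\[
 \norm{M_t}\le2,\qquad
 1=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_T,\qquad
 \E\norm{(1-\lambda_T)\psi_{10}}^2\le2^{-10}.
\]
We associate with it the vectors
\[
 z_t=M_t\psi_{00}-\lambda_t\psi_{10},\qquad \xi_t=M_t^\dagger\psi_{11}.
\]
A flip process for Bob is defined symmetrically, with $\psi_{01}$ in place of $\psi_{10}$.
\end{definition}

Superscripts $A$ and $B$ distinguish the two processes. Put $(t_A,t_B)=(t+1,t)$ if Alice speaks in step $t+1$, and $(t_A,t_B)=(t,t+1)$ otherwise. In either case, $M^A_{t_A}$ and $M^B_{t_B}$ are Alice and Bob operators at time $t+1$. Define
\[
 \Sigma_A=\sum_{t<T}\ip{\xi^B_{t_B}}{z^A_{t+1}-z^A_t},\qquad
 \Sigma_B=\sum_{t<T}\ip{\xi^A_{t_A}}{z^B_{t+1}-z^B_t}.
\]

\begin{lemma}\label{lem:overlap}
Every pair of flip processes satisfies
\[
 \E\bigl[2\norm{z_0^A}+\norm{z_0^B}+\abs{\Sigma_A}+\abs{\Sigma_B}\bigr]\ge\tfrac14 .
\]
\end{lemma}

\begin{proof}
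Let $\Phi_t=\ip{\psi_{11}}{M^A_tM^B_t\psi_{00}}$. At time zero, let $X_i$ be the unitary that flips Alice's $i$-th input bit. It commutes with $M_0^B$, so
\[
 M_0^BM_0^A\psi_{00}=X_iM_0^B\psi_{00}+M_0^Bz_0^A=\psi_{11}+X_iz_0^B+M_0^Bz_0^A .
\]
Thus $\abs{\Phi_0-1}\le2\norm{z_0^A}+\norm{z_0^B}$.

At time $T$ the operators preserve the transcript, and hence the output. If $\varepsilon_{00}$ and $\varepsilon_{11}$ are the error probabilities on $\psi_{00}$ and $\psi_{11}$, splitting by the output gives $\abs{\Phi_T}\le4(\sqrt{\varepsilon_{00}}+\sqrt{\varepsilon_{11}})$. By Jensen's inequality, $\E\abs{\Phi_T}\le\frac12$.

Write $v_t=M_t\psi_{00}$. If Alice speaks in step $t+1$, then $M^B_t$ commutes with $M^A_{t+1}$, and so
\[
 \Phi_t=\ip{\xi^B_t}{v^A_t},\qquad
 \ip{\xi^B_t}{v^A_{t+1}}=\ip{\xi^A_{t+1}}{v^B_t},\qquad
 \Phi_{t+1}=\ip{\xi^A_{t+1}}{v^B_{t+1}}.
\]
With the symmetric identities for Bob's steps, we obtain in all cases
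\[
 \Phi_{t+1}-\Phi_t=\ip{\xi^B_{t_B}}{v^A_{t+1}-v^A_t}+\ip{\xi^A_{t_A}}{v^B_{t+1}-v^B_t}.
\]
The projectors $\Pi_t=\lambda^A_t-\lambda^A_{t+1}$ are mutually orthogonal, and $\Pi_t$ commutes with $M^B_{t_B}$. For any vectors $a_t\in\cH_{t+1}$, Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:stop}
 \sum_t\abs{\ip{\xi^B_{t_B}}{\Pi_ta_t}}\le2\sum_t\norm{\Pi_t\psi_{11}}\norm{\Pi_ta_t}
 \le2\Bigl(\sum_t\norm{\Pi_ta_t}^2\Bigr)^{1/2}.
\end{equation}
Now $v^A_{t+1}-v^A_t=z^A_{t+1}-z^A_t-\Pi_t\psi_{10}$. By~\eqref{eq:stop}, the terms $\Pi_t\psi_{10}$ contribute at most $2\norm{(1-\lambda^A_T)\psi_{10}}$, which has expectation at most $\frac1{16}$. The same holds for Bob. The expectation in the statement is thus at least $1-\frac12-\frac18$.
\end{proof}

\begin{lemma}\label{lem:flips}
If $T=O(n/\log^4n)$, each player has a flip process with
\[
 \E\,\cV(z)=\tO(K^2/n),\qquad\E\,\cV(\xi)=\tO(K^2).
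\]
\end{lemma}

We prove Lemma~\ref{lem:flips} in Section~\ref{sec:construction}. The main theorem follows from the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $q\le n^{1/4}$, so that $T=O(n/\log^4n)$. Take the processes of Lemma~\ref{lem:flips}. By Lemma~\ref{lem:dyadic} and Cauchy--Schwarz,
\[
 \E\abs{\Sigma_A}\le2\sqrt{\E\,\cV(\xi^B)\;\E\,\cV(z^A)}=\tO(K^2/\sqrt n),
\]
and likewise for $\Sigma_B$. Also $\E\norm{z_0}=\tO(K/\sqrt n)$ for each player. Lemma~\ref{lem:overlap} now gives $K^2=\tOm(\sqrt n)$. Since $K=q+\log n$, we conclude that $q=\tOm(n^{1/4})$.
\end{proof}

\section{Construction of the Flip Processes}
\label{sec:construction}

By symmetry it suffices to construct Alice's process. Fix the public coins and put $D=D_A\cup\{i\}$. Choose $k$ uniformly from $\{m+1,\dots,2m+1\}$, and choose a uniformly random $k$-element set $N\subseteq D$ containing $i$. Given $(D,N)$, the index $i$ is uniform in $N$.

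We fix $(D,N)$ and construct the processes for all $i\in N$ together, writing $\psi^i_{uv}$ to show the dependence on $i$. Note that the vector
\[
 \psi=(\psi^i_{00}+\psi^i_{10})/\sqrt2
\]
does not depend on $i$.

\subsection{The reference system}

For $b\in\{0,1\}$ let
\[
 \ket{\phi_b}=\tfrac{\sqrt3}2\ket0+\tfrac{(-1)^b}2\ket1,\qquad
 \ket{\phi_b^\perp}=\tfrac12\ket0-(-1)^b\tfrac{\sqrt3}2\ket1 .
\]
Then $\ip{\phi_0}{\phi_1}=\frac12$, $\ip{\phi_b^\perp}{\phi_b}=0$, and $\ip{\phi_b^\perp}{\phi_{1-b}}=\frac{\sqrt3}2$.

Introduce a qubit $R_j$ for each $j\in N$, and write $R_N$ for all of them. Put $\phi_x=\bigotimes_{j\in N}\phi_{x_j}$, and let $\phi^i_x$ be this vector with its $i$-th factor replaced by $\phi^\perp_{x_i}$. Let $P_x$ project onto Alice's input $x$, and let $P^i_b$ project onto $x_i=b$. Define
\[
 W=\sum_xP_x\otimes\ket{\phi_x},\qquad
 \Gamma_i=\frac1\gamma\sum_xP_x\otimes\bra{\phi^i_x},\qquad
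 \gamma=\tfrac{\sqrt3}4\ln3 .
\]
The map $W$ is an isometry, and $\Gamma_iW=0$. Both $W$ and $\Gamma_i$ commute with the steps of the protocol. For each $x$ the vectors $\phi^i_x$, $i\in N$, are orthonormal. Since $\gamma^{-2}\le5$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
 \sum_{i\in N}\norm{\Gamma_i\Xi}^2\le5\norm\Xi^2\qquad\text{for every vector }\Xi .
\end{equation}

\subsection{The classical part}

Let $\sigma_\tau$ be the marginal on $R_N$ of the block $\tau$ of $W\psi$ at time $t$. It is a nonnegative combination of the real matrices $\ket{\phi_x}\!\bra{\phi_x}$. Define the Alice multiplier
\[
 g^i_t=\Gamma_i(\ln\sigma)W,\qquad\text{that is,}\qquad
 g^i_t(x,\tau)=\gamma^{-1}\bra{\phi^i_x}\ln\sigma_\tau\ket{\phi_x}.
\]
At time zero, $\sigma=\operatorname{diag}(\frac34,\frac14)^{\otimes k}$, and hence $g^i_0=1$.

\begin{lemma}\label{lem:classical}
$\E\sum_I\norm{g^i_I\psi}^2\le\epsilon$ for some $\epsilon=\Theta(T\log^2n/n)$, where the sum is over dyadic intervals.
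\end{lemma}

\begin{proof}
Let $f_t(\Xi)=\sum_{\tau\in\{0,1\}^t}S(R_i\mid R_{N\setminus i})_{\Xi^\tau}$. For $s\le t$, extend $f_s$ to time $t$ by tracing out the later transcript bits. By concavity, $f_s\ge f_t$ on the whole space. The gradient of $f_t$ at $W\psi$ is $(\ln\Tr_{R_i}\sigma-\ln\sigma)W\psi$. The first logarithm does not act on $R_i$, so $\Gamma_i\nabla f_t(W\psi)=-g^i_t\psi$.

Since $R_i$ is a qubit, Corollary~\ref{cor:smooth}(1) applies to $f_s-f_t$ in every direction with $d=2$. For $I=[s,t]$ it gives
\[
 \norm{g^i_I\psi}^2=O(\log n)\bigl(f_s(W\psi)-f_t(W\psi)+\delta\bigr).
\]
On each level the differences telescope to $I(R_i:\tau\mid R_{N\setminus i})$, where $\tau$ is the full transcript.

To average this quantity, attach a reference qubit to every $j\in D$. This does not change the joint state of $\tau$ and $R_N$. The pair $(N,i)$ is distributed as the first $k$ elements, and the $k$-th element, of a random ordering of $D$. By the chain rule, the average is at most $I(R_D:\tau)/(m+1)\le T/(m+1)$. Summing over the $\ell$ levels proves the lemma.
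\end{proof}

We abandon the coordinate once $g^i$ has moved too much. Put $\theta=2^{11}\epsilon$. Since $T=O(n/\log^4n)$, we have $\theta\le1/(4\ell)$. For each input $x$ and each transcript, set $\lambda^i_t=1$ if
\[
 \sum_{I\subseteq[0,t]\text{ dyadic}}\abs{g^i_I}^2\le\theta,
\]
and set $\lambda^i_t=0$ otherwise. These multipliers decrease from $\lambda^i_0=1$. By Markov's inequality,
\[
 \E\norm{(1-\lambda^i_T)\psi^i_{10}}^2\le2\,\E\norm{(1-\lambda^i_T)\psi}^2\le2\epsilon/\theta=2^{-10}.
\]

Where $\lambda^i_t=1$, we have $\abs{g^i_t-1}\le\sqrt{\ell\theta}\le\frac12$. Define $\nu^i_t=1/g^i_t$ there, and $\nu^i_t=0$ elsewhere. Then $0\le\nu^i_t\le2$ and $\nu^i_tg^i_t=\lambda^i_t$. For \emph{every} input and transcript,
\begin{equation}\label{eq:nu}
 \sum_{I=[s,t]:\ \lambda^i_t=1}\abs{\nu^i_I}^2\le16\theta,\qquad
 \sum_I\abs{\nu^i_I}^2\le8\ell .
\end{equation}
The first bound holds because $1/g$ is $4$-Lipschitz for $g\ge\frac12$. For the second, at most one interval on each level contains the step at which $\lambda^i$ drops to zero.

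\subsection{Reading the operators from the gradient}

Add to the reference a flag register with basis $\{\ket0\}\cup\{\ket i:i\in N\}$, and let $R$ consist of the flag and $R_N$. Define
\begin{equation}\label{eq:state}
 \Psi_t=\ket0\otimes W\psi+\frac1{\sqrt k}\sum_{i\in N}\ket i\otimes W\nu^i_t\psi^i_{11}.
\end{equation}
The second term is included so that the gradient also controls $\xi_t$.

We have $\norm{\Psi_t}^2\le5$, and $\cV(\Psi)\le2+8\ell$ by~\eqref{eq:nu}. In each branch the two inputs start in a product state, and $W$ and $\nu^i_t$ do not act on $B$. So $\Psi_t$ has rank at most $(n+1)2^{O(q)}$. By Theorem~\ref{thm:stability}, $G_t=\nabla F_t(\Psi_t)$ satisfies
\begin{equation}\label{eq:G}
 \cV(G)=\tO(K^2).
\end{equation}

Let $\rho_A$ be Alice's marginal of $\Psi_t$, taken block by block, and define the Alice operator
\[
 U^i_t=\Gamma_i(\ln\rho_A)W=\frac1\gamma\sum_{x,x'}\ip{\phi^i_x}{\phi_{x'}}\,P_x(\ln\rho_A)P_{x'} .
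\]

\begin{lemma}\label{lem:operator}
The operator $U^i_t$ is Hermitian, exchanges the subspaces $x_i=0$ and $x_i=1$, and has norm at most $1$. Moreover,
\begin{align}
 w^i_t:=U^i_t\psi^i_{00}-g^i_t\psi^i_{10}&=-\sqrt2\,P^i_1\Gamma_i\bra0G_t,\label{eq:w}\\
 U^i_t\nu^i_t\psi^i_{11}&=-\sqrt k\,P^i_0\Gamma_i\bra iG_t,\label{eq:xi}
\end{align}
where $\bra0$ and $\bra i$ act on the flag.
\end{lemma}

\begin{proof}
The coefficient $\ip{\phi^i_x}{\phi_{x'}}$ vanishes if $x_i=x'_i$. Otherwise it equals $\frac{\sqrt3}2\prod_{j\in N\setminus i}\ip{\phi_{x_j}}{\phi_{x'_j}}$. This proves the first two claims.

Let $Z=P^i_0-P^i_1$. Tracing out $R_i$ halves the entries with $x_i\ne x'_i$. Hence $\rho_A=\frac34\omega+\frac14Z\omega Z$ for some $\omega\succeq0$, and
\[
 \tfrac13\rho_A\preceq Z\rho_AZ\preceq3\rho_A .
\]
By operator monotonicity of the logarithm on the common support, the off-diagonal part $\frac12(\ln\rho_A-Z(\ln\rho_A)Z)$ has norm at most $\frac12\ln3$. Multiplying its entries by $\prod_{j\in N\setminus i}\ip{\phi_{x_j}}{\phi_{x'_j}}$ is a unital dephasing channel, which does not increase the norm. So $\norm{U^i_t}\le\gamma^{-1}\cdot\frac{\sqrt3}2\cdot\frac12\ln3=1$.

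For the identities we use~\eqref{eq:gradient}. The branches of~\eqref{eq:state} have different values of Bob's input on $D$. Therefore $\rho_R$ is block diagonal in the flag, and its flag-$0$ part is $\sigma$. The terms $\ln\rho_B$ and $\ln\Tr\rho$ contribute nothing, because $\Gamma_iW=0$. Thus
\[
 \Gamma_i\bra0G_t=g^i_t\psi-U^i_t\psi ,
\]
and applying $P^i_1$ gives~\eqref{eq:w}. In the flag-$i$ branch, the term $\ln\rho_R$ preserves $x_i=1$ and is annihilated by $P^i_0$. Only the term $-\ln\rho_A$ remains, which gives~\eqref{eq:xi}.
\end{proof}

\subsection{Proof of the variation bounds}

\begin{proof}[Proof of Lemma~\ref{lem:flips}]
Set $M_t=\nu^i_tU^i_t$ and $\lambda_t=\lambda^i_t$. We have verified the conditions of Definition~\ref{def:flip}, and
\[
 z_t=\nu^i_tw^i_t,\qquad\xi_t=U^i_t\nu^i_t\psi^i_{11}.
\]
The maps applied to $G_t$ in~\eqref{eq:w} and~\eqref{eq:xi} do not depend on $t$. Average over $i\in N$, using~\eqref{eq:bessel} for $w$ and the orthogonality of the flags for $\xi$. By~\eqref{eq:G} and $k\ge n/4$,
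\begin{equation}\label{eq:averages}
 \E\,\cV(w^i)\le\E\,\frac{10\,\cV(G)}k=\tO(K^2/n),\qquad
 \E\,\cV(\xi)\le5\,\E\,\cV(G)=\tO(K^2).
\end{equation}

It remains to pass from $w$ to $z$, and we drop the index $i$. Decompose $\cH_T$ according to Alice's input $x$ and the full transcript $\tau$. Every $\nu_t$ is a scalar on each part. Let
\[
 w_*^2=\sum_{x,\tau}\max_t\norm{w_t(x,\tau)}^2 .
\]
Lemma~\ref{lem:dyadic}, applied in each part, gives $w_*^2\le(\ell+1)\cV(w)$. For $I=[s,t]$ we have $z_I=\nu_tw_I+\nu_Iw_s$. The pointwise bound~\eqref{eq:nu} then gives
\[
 \cV(z)\le8\,\cV(w)+16\ell\,w_*^2=O(\ell^2)\,\cV(w).
\]
Together with~\eqref{eq:averages}, this proves the lemma.
\end{proof}

\section{Further Lower Bounds for Set Disjointness}
\label{sec:further}

\subsection{The product bound}

For short transcripts it is better to estimate one step at a time.

\begin{proof}[Proof of Theorem~\ref{thm:product}]
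We may assume $T\le n/\log^4n$. Run the construction of Section~\ref{sec:construction} with the constant sequence $\Psi_t=\Psi=\ket0\otimes W\psi$ in place of~\eqref{eq:state}. We lose only~\eqref{eq:xi} and the bound on $\cV(\xi)$. In particular, we still have flip processes with $\E w_*=\tO(K/\sqrt n)$.

We now also have $w_0=0$. Indeed, at time zero Alice's input and $R$ are jointly pure. Their logarithms cancel in~\eqref{eq:gradient}, and the remaining terms are annihilated by $\Gamma_i$.

Suppose Alice speaks in step $t+1$, and copy her outcome into a fresh qubit $C$. Summed over the blocks at time $t$,
\[
 F_t-F_{t+1}=S(C\mid R)-S(C\mid BR)+S(C)-S(C\mid B).
\]
When Bob speaks, the same identity holds with $A$ in place of $B$. So Corollary~\ref{cor:smooth}(1) applies in every direction with $d=2$, and gives
\[
 \sum_t\norm{G_{t+1}-G_t}^2=O(\log n)\bigl(F_0(\Psi)+T\delta\bigr)=\tO(K).
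\]
Let $L=\sum_t\norm{w_{t+1}-w_t}$. By~\eqref{eq:bessel}, \eqref{eq:w} and Cauchy--Schwarz, $\E L=\tO(\sqrt{TK/n})$. Since $w_0=0$, the triangle inequality gives $w_*\le L$.

With $\Pi_t=\lambda_t-\lambda_{t+1}$, write
\[
 z_{t+1}-z_t=\nu_{t+1}(w_{t+1}-w_t)+\lambda_{t+1}(\nu_{t+1}-\nu_t)w_t-\Pi_t\nu_tw_t .
\]
Since $\norm{\xi^B_t}\le2$, the first terms contribute at most $4L$ to $\abs{\Sigma_A}$. The second terms contribute at most $8\sqrt{T\theta}\,w_*$, by Cauchy--Schwarz and the first bound in~\eqref{eq:nu}. The third terms contribute at most $4w_*\le4L$, by~\eqref{eq:stop}. As $\theta=\tO(T/n)$,
\[
 \E\abs{\Sigma_A}=\tO\bigl(\sqrt{TK/n}+TK/n\bigr).
\]
The same holds for $\Sigma_B$. Lemma~\ref{lem:overlap} gives $TK=\tOm(n)$, as claimed.
\end{proof}

\subsection{The optimal tradeoff for two-phase protocols}

Let $\mu_0$ be uniform on $\{00,01,10\}$. The quantum information cost~\cite{Tou15} of a pure protocol $\Pi$ is $\QIC(\Pi,\mu)=\frac12\sum_CI(R:C\mid\text{receiver})$, in bits. The sum is over the messages $C$, and $R$ purifies the inputs. This cost is nonnegative and concave in $\mu$. To see concavity, purify a mixture using a flag in $R$, measure the flag, and apply data processing and the chain rule.

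\begin{theorem}[Theorem 1.1 of~\cite{YZ26}]\label{thm:YZ}
If $\Pi$ has at most $r$ messages, any prior entanglement, and error at most $1/3$ on each of the four inputs of $\AND$, then $\QIC(\Pi,\mu_0)=\Omega(1/r)$.
\end{theorem}

We combine this with the rectangle argument of~\cite{BJKS04} and the conditioning of~\cite{BR11}.

\begin{proof}[Proof of Theorem~\ref{thm:two-phase}]
Let $\eta>0$ be a small constant. By parallel repetition, assume that the error is at most $\eta$. Assume also that Bob gives the output and that $q\ge1$. It suffices to show that $c\le\eta n$ implies $q^2=\Omega(n)$.

Draw the pairs $(X_j,Y_j)$ independently from $\mu_0$, and let $\tau$ be the classical transcript together with the public coins. For an index $i$, call $h=(X_{<i},Y_{>i},\tau)$ the \emph{context}. Let $p_{uv}$ be its distribution when $(X_i,Y_i)$ is set to $(u,v)$.

Given $(X_{<i},Y_{>i})$, the variables $X_{>i}$ and $Y_{<i}$ are independent. The rectangle property therefore gives $p_{uv}(h)=a_u(h)b_v(h)$. It also shows that, given $(h,u,v)$, the two players' inputs and private coins are independent, with distributions determined by $(h,u)$ and $(h,v)$ respectively. Let $\Pi_h$ be the protocol for $\AND$ in which each player prepares a purification of this distribution, after which they run the quantum phase. It has at most $q$ messages. Let $\mu_h$ be the distribution of $(X_i,Y_i)$ given $h$.

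We claim that
\begin{equation}\label{eq:direct-sum}
 \sum_i\E_h\QIC(\Pi_h,\mu_h)\le q .
\end{equation}
Fix $\tau$, purify the inputs with copies $R_j$ of $(X_j,Y_j)$, and purify the private coins locally. Let $C$ be a message and $B$ the rest of Bob's registers. The chain rule gives
\[
 \sum_iI(R_i:C\mid BR_{<i})\le2\log_2\dim C .
\]
In the $i$-th term, assign $R_{<i}$ to Bob and $R_{>i}$ to Alice. Both then hold $(X_{<i},Y_{>i})$, so this term is the average over contexts of the corresponding term for $\Pi_h$ under $\mu_h$. By purity, it makes no difference whether we condition on the sender or the receiver. Summing over messages and averaging over $\tau$ proves~\eqref{eq:direct-sum}.

For the classical phase, $Y_{<i}$ is independent of $X_i$ given $(X_{<i},Y_{\ge i})$. Hence
\[
 \sum_iI(X_i:\tau\mid X_{<i}Y_{\ge i})\le\sum_iI(X_i:\tau\mid X_{<i}Y)\le c ,
\]
and symmetrically $\sum_iI(Y_i:\tau\mid X_{\le i}Y_{>i})\le c$. Choose $i$ for which both classical terms are $O(\eta)$ and $\E_h\QIC(\Pi_h,\mu_h)=O(q/n)$.

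By Pinsker's inequality, $p_{10}$ and $p_{01}$ are within total variation distance $O(\sqrt\eta)$ of $p_{00}$. Call $h$ \emph{good} if $p_{10}(h)/p_{00}(h)$ and $p_{01}(h)/p_{00}(h)$ lie in $[\frac12,2]$. Under $p_{00}$, the context is good with probability $1-O(\sqrt\eta)$. For a good context, $p_{11}(h)\ge p_{00}(h)/4$ by the product form, and $\mu_h\ge\mu_0/4$.

Under $p_{00}$, the good contexts therefore contribute at most $4\eta$ to the expected error of $\Pi_h$ on each of the four inputs. The true distribution of $h$ is at least $p_{00}/3$. By Markov's inequality, some good $h$ has all four errors at most $1/3$ and $\QIC(\Pi_h,\mu_h)=O(q/n)$. Concavity gives $\QIC(\Pi_h,\mu_0)=O(q/n)$. Theorem~\ref{thm:YZ} bounds the same quantity below by $\Omega(1/q)$, so $q^2=\Omega(n)$.
\end{proof}

\subsection{Composed functions}

\begin{proof}[Proof of Corollary~\ref{cor:bs}]
Let $z$ be an input of $f$ with disjoint sensitive blocks $B_1,\dots,B_n$. Given $x,y\in\{0,1\}^n$, the players use the gadget inputs $(x_j,1)$ and $(y_j,z_p)$ at each position $p\in B_j$. At every other position $p$ they use $(0,1)$ and $(0,z_p)$. The gadgets evaluate to $z$ if $x$ and $y$ are disjoint. They evaluate to $z$ with $B_j$ flipped if $j$ is the only intersection. A protocol for $f\circ\mathrm{IP}_2$ thus distinguishes these two cases, which is all the correctness that the three proofs use.
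\end{proof}

\end{document}
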